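\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{braket}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}

\title{\LARGE \bf A Short Proof of the Perturbation Bound for\\ Maximal Quantum Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Maximal quantum leakage $\mathcal{Q}$ measures how much an adversary can gain by measuring a quantum encoding of classical data. For a finite alphabet $\mathcal{X}$ encoded in dimension $d$, a theorem of Zhao, Xiao, and Farokhi states that moving each state by at most $\epsilon$ in trace norm changes $2^{\mathcal{Q}}$ by at most $\frac{\epsilon}{2}\min\{|\mathcal{X}|,d\}$. We prove this theorem in a few lines. A single operator dominates all the perturbations, and adding one operator to every state shifts $2^{\mathcal{Q}}$ by its trace. The proof uses no optimal measurement, decision rule, or merging of outcomes, and it avoids a rank estimate in the original argument that fails in general. We also give the exact worst-case change for every $|\mathcal{X}|$, $d$, and $\epsilon$.
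\end{abstract}

\section{Introduction}

An adversary who observes a system may want to guess any feature of the secret that it processes. Maximal leakage~\cite{issa2020} accounts for this by taking the largest gain in guessing probability over all such features. Farokhi~\cite{farokhi2024} extended it to data stored in quantum states, where the adversary also chooses a measurement. The resulting maximal quantum leakage was later identified with minimum-error state discrimination under a uniform prior~\cite{xiao2026}.

No device prepares its intended states exactly, so a leakage guarantee is useful only if it survives small errors. Zhao, Xiao, and Farokhi~\cite[Theorem~1]{zhao2026} gave a sharp bound of this kind for finite alphabets and finite dimension. Their argument fixes an optimal measurement, selects a best guess for each outcome, and merges the outcomes that share a guess. It then bounds the positive part of each perturbation by a multiple of a spectral projector and estimates the sum of these projectors. The last estimate does not hold in general, although the theorem is correct (see Section~\ref{sec:compare}).

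Two older ideas are close to the present work. The first is to bound a discrimination probability by the trace of an operator that dominates all the weighted states. It goes back to Holevo~\cite{holevo1973} and to Yuen, Kennedy, and Lax~\cite{yuen1975}, and domination also underlies the leakage bounds in~\cite{farokhi2024barycentric}. The second is to control a perturbation through its positive part. This appears in~\cite{zhao2026} and, earlier, in the continuity proof for conditional min-entropy by Tomamichel, Colbeck, and Renner~\cite[Lemma~21]{tomamichel2010}, which bounds the change in a subadditive functional by its value on the perturbation.

Our contribution is a direct proof that combines these ideas. Before any measurement is considered, we dominate all the perturbations by one explicit operator. Since this operator does not depend on the secret, it passes through the maximization over guesses and contributes the same constant for every measurement. The two terms of the bound come from two choices of the operator. We start from the same formula for the leakage as~\cite{zhao2026} and obtain the same constant under the same assumptions.

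Section~\ref{sec:prem} fixes the notation and the problem. Section~\ref{sec:bound} contains the proof, its consequences, and a comparison with earlier arguments. Section~\ref{sec:conc} closes with a summary.

\section{Preliminaries}
\label{sec:prem}

\subsection{Notation}
Operators act on a Hilbert space of finite dimension $d$ with orthonormal basis $\ket{1},\dots,\ket{d}$. For Hermitian operators, $A\le B$ means that $B-A$ is positive semidefinite. A state is an operator $\rho\ge0$ of unit trace. A positive operator-valued measure (POVM) is a finite family of operators $F_y\ge 0$ with $\sum_yF_y=I$. We write $\log$ for the binary logarithm.

We use two elementary facts. If $B\ge0$, then $B\le\Tr(B)I$, because no eigenvalue of $B$ exceeds the sum of all of them. If $A\le B$ and $E\ge0$, then $\Tr(AE)\le\Tr(BE)$, because $E^{1/2}(B-A)E^{1/2}\ge0$.

\subsection{Distance Measures}
For Hermitian $A$, let $|A|:=\sqrt{A^2}$, so that $|A|\ge\pm A$. The trace norm is $\|A\|_1:=\Tr|A|$. Two states have fidelity $F(\rho,\sigma):=\big(\Tr\sqrt{\rho^{1/2}\sigma\rho^{1/2}}\big)^2$ and relative entropy $D(\rho\|\sigma):=\Tr[\rho(\log\rho-\log\sigma)]$. The latter is infinite unless the support of $\sigma$ contains that of $\rho$.

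\subsection{Maximal Quantum Leakage}
Let the secret $X$ have distribution $p_X$ with finite support $\mathcal{X}$. An encoding assigns a state $\rho_x$ to each letter $x$, which gives an ensemble $\mathcal{E}_\rho=\{p_X(x),\rho_x\}_{x\in\mathcal{X}}$. Its maximal quantum leakage $\mathcal{Q}_\rho$ is the logarithm of the largest factor by which a measurement can raise the probability of guessing a randomized function of $X$. By~\cite[Theorem~1]{farokhi2024},
\begin{equation}\label{eq:mql}
2^{\mathcal{Q}_\rho}=\sup_{\{F_y\}}\sum_y\max_{x\in\mathcal{X}}\Tr(\rho_xF_y),
\end{equation}
where $\{F_y\}$ ranges over all POVMs. The reader may take \eqref{eq:mql} as the definition, since no other property of $\mathcal{Q}_\rho$ is used.

\subsection{Perturbation Setting}
Throughout, $\mathcal{E}_{\rho'}=\{p_X(x),\rho'_x\}_{x\in\mathcal{X}}$ is a second encoding of the same secret in the same space, and
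\[
m:=\min\{|\mathcal{X}|,d\}.
\]
The task is to bound $|2^{\mathcal{Q}_\rho}-2^{\mathcal{Q}_{\rho'}}|$ when every $\rho'_x$ is close to $\rho_x$. Counting letters of probability zero in $\mathcal{X}$ could only increase $m$, so the upper bounds below also hold under that convention.

\section{Main Results}
\label{sec:bound}

We begin with the trace-distance bound and its tightness. The bounds for fidelity and relative entropy follow from it.

\subsection{Trace-Distance Bound}

The following statement is~\cite[Theorem~1]{zhao2026}.

\begin{theorem}\label{tho:main}
Let $\epsilon>0$. If $\|\rho_x-\rho'_x\|_1\le\epsilon$ for every $x\in\mathcal{X}$, then
\[
\big|2^{\mathcal{Q}_\rho}-2^{\mathcal{Q}_{\rho'}}\big|\le\frac{\epsilon}{2}\min\{|\mathcal{X}|,d\}.
\]
\end{theorem}

\begin{proof}
Let $\Delta_x:=\frac12(|\rho_x-\rho'_x|+\rho_x-\rho'_x)$. Then $\Delta_x\ge0$, $\Delta_x\ge\rho_x-\rho'_x$, and $\Tr\Delta_x=\frac12\|\rho_x-\rho'_x\|_1\le\frac\epsilon2$. Hence each of the two operators
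\[
\sum_{u\in\mathcal{X}}\Delta_u\qquad\text{and}\qquad\frac{\epsilon}{2}I
\]
dominates every $\Delta_x$. Let $T$ be one with the smaller trace, so that $\Tr T\le\frac\epsilon2\min\{|\mathcal{X}|,d\}$ and $\rho_x\le\rho'_x+T$ for all $x$. For every POVM,
\begin{align}
\sum_y\max_x\Tr(\rho_xF_y)
&\le\sum_y\Big[\max_x\Tr(\rho'_xF_y)+\Tr(TF_y)\Big]\notag\\
&\le2^{\mathcal{Q}_{\rho'}}+\Tr T,\label{eq:shift}
\end{align}
by \eqref{eq:mql} and $\sum_yF_y=I$. Taking the supremum gives $2^{\mathcal{Q}_\rho}-2^{\mathcal{Q}_{\rho'}}\le\frac\epsilon2\min\{|\mathcal{X}|,d\}$. Exchanging the two ensembles gives the other sign.
\end{proof}

Tightness is addressed in~\cite{zhao2026} for $|\mathcal{X}|\le d$ and $\epsilon<1$, using a cyclic shift of a basis encoding. Depolarizing the encoding instead, as in~\cite[Proposition~5]{farokhi2024}, covers all parameters.

\begin{proposition}\label{prop:tight}
Fix $|\mathcal{X}|$, $d$, and $\epsilon>0$. Over all pairs of ensembles satisfying the hypothesis of Theorem~\ref{tho:main}, the maximum of $|2^{\mathcal{Q}_\rho}-2^{\mathcal{Q}_{\rho'}}|$ is $\min\{\epsilon m/2,\,m-1\}$.
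\end{proposition}

\begin{proof}
If $\rho_x\le S$ for all $x$, then \eqref{eq:mql} gives $2^{\mathcal{Q}_\rho}\le\Tr S$. The choices $S=\sum_x\rho_x$ and $S=I$, together with the trivial POVM $\{I\}$, give the standard range $1\le2^{\mathcal{Q}_\rho}\le m$ for every ensemble. With Theorem~\ref{tho:main}, this proves the upper bound and settles the case $m=1$.

For $m\ge2$, choose a surjection $k:\mathcal{X}\to\{1,\dots,m\}$, let $\Pi:=\sum_{j=1}^m\ket{j}\!\bra{j}$, and, for $t\in[0,1]$, set
\[
\rho_x=\ket{k(x)}\!\bra{k(x)},\qquad\rho'_x=(1-t)\rho_x+\frac{t}{m}\Pi .
\]
Measuring in the basis shows that $2^{\mathcal{Q}_\rho}=m$. The term $t\Pi/m$ has trace $t$ and does not depend on $x$, so \eqref{eq:mql} gives $2^{\mathcal{Q}_{\rho'}}=(1-t)m+t$. Thus
\[
2^{\mathcal{Q}_\rho}-2^{\mathcal{Q}_{\rho'}}=t(m-1),\quad
\|\rho_x-\rho'_x\|_1=\frac{2t(m-1)}{m}.
\]
The choice $t=\min\{1,\epsilon m/(2m-2)\}$ satisfies the hypothesis and attains the stated value.
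\end{proof}

\subsection{Fidelity-Based Bound}

The two corollaries of~\cite{zhao2026} now follow by the deductions given there, which we include for completeness.

\begin{corollary}
Let $\epsilon>0$. If $F(\rho_x,\rho'_x)\ge1-\epsilon$ for every $x\in\mathcal{X}$, then $|2^{\mathcal{Q}_\rho}-2^{\mathcal{Q}_{\rho'}}|\le m\sqrt{\epsilon}$.
\end{corollary}

\begin{proof}
Any two states satisfy the Fuchs--van de Graaf inequality $\|\rho-\sigma\|_1\le2\sqrt{1-F(\rho,\sigma)}$ \cite[Theorem~9.3.1]{wilde2017}. So Theorem~\ref{tho:main} applies with $2\sqrt\epsilon$ in place of $\epsilon$.
\end{proof}

\subsection{Relative-Entropy-Based Bound}

\begin{corollary}
Let $\epsilon>0$. If $D(\rho_x\|\rho'_x)\le\epsilon$ for every $x\in\mathcal{X}$, then $|2^{\mathcal{Q}_\rho}-2^{\mathcal{Q}_{\rho'}}|\le\frac m2\sqrt{2\epsilon\ln2}$.
\end{corollary}

\begin{proof}
Any two states satisfy the quantum Pinsker inequality $\|\rho-\sigma\|_1^2\le(2\ln2)D(\rho\|\sigma)$ \cite[Theorem~11.9.1]{wilde2017}. So Theorem~\ref{tho:main} applies with $\sqrt{2\epsilon\ln2}$ in place of $\epsilon$.
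\end{proof}

\subsection{Comparison With Earlier Arguments}
\label{sec:compare}

The proof in~\cite{zhao2026} reaches the upper bound $\frac\epsilon2\Tr\sum_xP_x$, where $P_x$ projects onto the positive eigenspace of $\rho_x-\rho'_x$. It concludes by asserting that $\sum_xP_x$ has rank at most $m$. Both the rank and the trace can exceed $m$. Take $\mathcal{X}=\{1,2\}$, $d=3$, any $t\in(0,1]$, and
\[
\rho_x=\tfrac13I,\qquad\rho'_x=\tfrac{1-t}{3}I+t\ket{x}\!\bra{x}.
\]
Then $P_x=I-\ket{x}\!\bra{x}$, so $P_1+P_2=\operatorname{diag}(1,1,2)$ has rank $3$ and trace $4$, whereas $m=2$.

That proof can be repaired. One stops at its intermediate bound $\sum_x\Tr(\Delta_xE_x)$, where $E_x$ is the sum of the POVM elements that lead to the guess $x$, and uses $\Tr(\Delta_xE_x)\le\frac\epsilon2\min\{1,\Tr E_x\}$. The repaired proof still needs a decision rule, a second POVM built from that rule, and a regrouping of the sum. All three are absent from \eqref{eq:shift}, because $T$ is the same for every guess.

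Another route goes through min-entropy. By~\cite{xiao2026}, $2^{\mathcal{Q}_\rho}/|\mathcal{X}|$ is the optimal probability of guessing a uniform secret. By the duality theorem of K\"onig, Renner, and Schaffner~\cite{konig2009}, this probability is $2^{-H_{\min}}$, where $H_{\min}$ is the min-entropy of that secret given its encoding. The general estimate in the proof of~\cite[Lemma~21]{tomamichel2010} bounds the change in $2^{-H_{\min}}$ by $\epsilon m/2$. Used as it stands, it therefore misses Theorem~\ref{tho:main} by a factor of $|\mathcal{X}|$. The familiar fact that a guessing probability moves by at most the trace distance gives the bound $\epsilon|\mathcal{X}|/2$, which leaves the case $d<|\mathcal{X}|$ to a further argument. Our proof needs neither identification and treats both cases with one inequality.

\section{Conclusion}
\label{sec:conc}

For finite alphabets and finite dimension, the perturbation bound of Zhao, Xiao, and Farokhi follows from one observation: if $\rho_x\le\rho'_x+T$ for all $x$, then $2^{\mathcal{Q}_\rho}\le2^{\mathcal{Q}_{\rho'}}+\Tr T$. Summing the positive parts of the perturbations gives the factor $|\mathcal{X}|$, and a multiple of the identity gives the factor $d$. The bound is attained whenever it does not exceed the trivial limit $\min\{|\mathcal{X}|,d\}-1$. For a particular noise model, any dominating operator of smaller trace gives a better one-sided bound by the same argument.

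\begin{thebibliography}{10}

\bibitem{issa2020}
I.~Issa, A.~B. Wagner, and S.~Kamath, ``An operational approach to information leakage,'' \emph{IEEE Transactions on Information Theory}, vol.~66, no.~3, pp.~1625--1657, 2020.

\bibitem{farokhi2024}
F.~Farokhi, ``Maximal information leakage from quantum encoding of classical data,'' \emph{Physical Review A}, vol.~109, no.~2, p.~022608, 2024.

\bibitem{xiao2026}
S.~Xiao, Z.~Zhao, J.~Zhu, and F.~Farokhi, ``Maximal quantum leakage: Operational interpretation and quantum channel analysis,'' arXiv:2607.15853, 2026.

\bibitem{zhao2026}
Z.~Zhao, S.~Xiao, and F.~Farokhi, ``Perturbation analysis of maximal quantum leakage,'' arXiv:2607.14469, 2026.

\bibitem{holevo1973}
A.~S. Holevo, ``Statistical decision theory for quantum systems,'' \emph{Journal of Multivariate Analysis}, vol.~3, no.~4, pp.~337--394, 1973.

\bibitem{yuen1975}
H.~Yuen, R.~Kennedy, and M.~Lax, ``Optimum testing of multiple hypotheses in quantum detection theory,'' \emph{IEEE Transactions on Information Theory}, vol.~21, no.~2, pp.~125--134, 1975.

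\bibitem{farokhi2024barycentric}
F.~Farokhi, ``Barycentric and pairwise R\'enyi quantum leakage with application to privacy-utility trade-off,'' \emph{Proceedings of the Royal Society A}, vol.~480, p.~20240319, 2024.

\bibitem{tomamichel2010}
M.~Tomamichel, R.~Colbeck, and R.~Renner, ``Duality between smooth min- and max-entropies,'' \emph{IEEE Transactions on Information Theory}, vol.~56, no.~9, pp.~4674--4681, 2010. Numbering as in arXiv:0907.5238.

\bibitem{wilde2017}
M.~M. Wilde, \emph{Quantum Information Theory}, 2nd ed. Cambridge University Press, 2017.

\bibitem{konig2009}
R.~K\"onig, R.~Renner, and C.~Schaffner, ``The operational meaning of min- and max-entropy,'' \emph{IEEE Transactions on Information Theory}, vol.~55, no.~9, pp.~4337--4347, 2009.

\end{thebibliography}

\end{document}
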